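# A short proof of consistency for modularity aided graph clustering via coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by coarsening collapses a graph onto $k$ supernodes and reads them as communities. Bhatia, Makhija, Kumar and Kumar score such a collapse by the MAGC loss, which combines smoothness, modularity and a log-determinant. They state that this loss is weakly and strongly consistent under the degree-corrected stochastic block model. Without a further hypothesis that statement is false. We prove it, in both of the stated degree regimes, under the population hypothesis that their own argument requires. The proof uses one application of Bernstein's inequality and one mean value estimate. It gives weak and strong consistency together, with an exponentially small error rate. The hypothesis is necessary up to boundary cases. For connected assortative models it holds when the ratio of the log-determinant weight to the modularity weight is below a positive threshold, and consistency fails above that threshold.

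## 1 Introduction

A basic test of a clustering objective is whether its optimizer finds communities that were planted in a random graph. The degree-corrected stochastic block model (DC-SBM) is a standard setting for this test. Write $p$ for the number of nodes and $\lambda_p$ for the average degree. The main theorem of Bhatia et al. (2024, Theorem 2) asserts that their loss $\mathcal L_{MAGC}$ mislabels a vanishing fraction of the nodes if $\lambda_p\to\infty$, and no node if $\lambda_p/\log p\to\infty$.

Their argument reduces the claim, through a long verification of regularity conditions, to Theorem 4.1 of Zhao et al. (2012). That theorem contains all of the probabilistic work. It assumes that the true partition is the only maximizer of a population criterion, and that the criterion decreases to first order there. Bhatia et al. quote these assumptions in their Lemma 1. They do not include them in their theorem, and we show that the loss need not satisfy them. **The theorem as printed is false, so no proof at that literal strength exists.** We restore the assumptions and give a direct proof.

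The idea is to compare two coarsenings of the same observed graph. The first is given by a candidate labeling. The second coarsens by the true labels and then mixes the supernodes according to the candidate's confusion matrix. Their difference has mean zero, and its variance is bounded in proportion to the number of mislabeled nodes. One estimate therefore handles candidates near the truth and far from it.

**Key Contributions.**

- We prove weak and strong consistency at once, with fewer than $p\exp(-c\lambda_p)$ errors (Lemma 1 and Theorem 1). No earlier consistency theorem is used.
- We show that consistency fails whenever the true partition does not maximize the population criterion (Proposition 1).
- For connected assortative models we verify the hypothesis below a sharp threshold on the weights (Theorem 2), and we compute the threshold for balanced blocks (Proposition 2).

**Notations.** The adjacency matrix is $A$, the degree vector is $\mathbf d=A\mathbf 1$, and $2e=\mathbf 1^T\mathbf d$. The Laplacian is $\Theta=\operatorname{diag}(\mathbf d)-A$ and the feature matrix is $X$. We put $J=\frac1k\mathbf 1_{k\times k}$ and write $\|\cdot\|$ for the sum of the absolute values of the entries of a matrix.

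Let $\mathcal M$ be the set of symmetric nonnegative $k\times k$ matrices whose entries sum to $1$, and $\mathcal R$ the set of nonnegative $k\times k$ matrices whose rows sum to $1$. Both are compact and convex, and $R^TMR\in\mathcal M$ for $R\in\mathcal R$, $M\in\mathcal M$. Let $\delta(R)=\min_\Pi\|R-\Pi\|\le 2k$, where $\Pi$ ranges over permutation matrices. Constants never depend on $p$, and "w.h.p." means with probability tending to $1$.

## 2 Related Works

This section describes the existing route to the result and the ideas we borrow.

**Clustering via Coarsening.** The smoothness and log-determinant terms come from Kumar et al. (2023). Bhatia et al. (2024) combine them with the modularity of Newman and Girvan (2004). We know of no other consistency argument for the combined loss.

**Consistency under Block Models.** Bickel and Chen (2009) introduced the approach through confusion matrices and population criteria. Zhao et al. (2012) extended it to the DC-SBM by weighting nodes with their degree parameters. These proofs, as corrected by Bickel et al. (2015), are the closest to ours. They center edge counts at their expectations and prove weak consistency first. They then obtain strong consistency from a further deviation bound and a local expansion. The same two stages appear for likelihood-type criteria in van der Pas and van der Vaart (2018) and Arts (2026). The former also point out that logarithms violate the Lipschitz assumption of the general theorem.

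From this line of work we take the weighted confusion matrix and the use of Bernstein's inequality with a union bound over Hamming distance. Our mean value estimate plays the role of the Taylor argument in the 2015 correction. Obtaining exponential rates from such a union bound follows Zhang and Zhou (2016) and Gao et al. (2018). The step we have not found elsewhere is centering at the *observed* true coarsening.

**Modularity Maximization.** The sign condition in Section 5, and the case $\gamma=0$ of Theorem 2 without the rate, are due to Bickel and Chen (2009) and Zhao et al. (2012, Theorem 3.1). Converting a sign pattern into an $\ell_1$ bound is a device used by Guédon and Vershynin (2016) and Chen et al. (2018). Bhamidi et al. (2026) describe the modularity landscape of balanced models much more finely than we need.

## 3 Background

We first express the loss through a single $k\times k$ matrix. As in the consistency analysis of Bhatia et al., assignments are hard: a labeling $z\in[k]^p$ is encoded by its one-hot matrix $C\in\{0,1\}^{p\times k}$. The number $k\ge2$ is fixed.

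### 3.1 Graph Coarsening

The coarsened adjacency matrix and its normalization are
$$O(z)=C^TAC,\qquad M(z)=O(z)/2e\in\mathcal M .$$
Define
$$\Lambda(M)=\operatorname{diag}(M\mathbf 1)-M,\qquad D(M)=\det(\Lambda(M)+J).$$
Since $C^T\operatorname{diag}(\mathbf d)C=\operatorname{diag}(O(z)\mathbf 1)$, we have $C^T\Theta C=2e\,\Lambda(M(z))$.

The Laplacian $\Lambda(M)$ annihilates $\mathbf 1$, and $J$ is the orthogonal projection onto $\mathbf 1$. Hence $D(M)$ is the product of the $k-1$ eigenvalues of $\Lambda(M)$ on $\mathbf 1^\perp$. For $M\in\mathcal M$ these are nonnegative and sum to $1-\operatorname{tr}M$. Thus $0\le D(M)\le1$, and $D(M)>0$ exactly when the weighted graph $M$ is connected. It also follows that
$$\det(C^T\Theta C+J)=(2e)^{k-1}D(M(z)).\tag{1}$$

### 3.2 Modularity Maximization

With $B=A-\mathbf{dd}^T/2e$, the modularity of $z$ is
$$\frac1{2e}\operatorname{tr}(C^TBC)=Q(M(z)),\qquad\text{where } Q(M)=\operatorname{tr}M-\|M\mathbf 1\|_2^2.\tag{2}$$

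### 3.3 Motivation and Problem Formulation

For fixed weights $\beta>0$ and $\gamma\ge0$, the MAGC problem is to minimize over $(C,X_C)$
$$\mathcal L_{MAGC}=\operatorname{tr}(X_C^TC^T\Theta CX_C)-\frac{\beta}{2e}\operatorname{tr}(C^TBC)-\gamma\log\det(C^T\Theta C+J)\quad\text{subject to } X=CX_C.\tag{3}$$
We set $\log 0=-\infty$ and omit the last term when $\gamma=0$.

Under the constraint, the first term equals $\operatorname{tr}(X^T\Theta X)$ for every $C$. The features therefore only determine which labelings are feasible. Our positive results hold for every $X$ that leaves the true labeling feasible. Our negative results for (3) concern the *featureless case*, in which the rows of $X$ are equal and every labeling is feasible. Section 6 treats the other reading of the problem, in which $X_C$ is held fixed and the constraint is dropped.

By (1) and (2), minimizing (3) is the same as maximizing $\Phi(M(z))$ over feasible $z$, where
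$$\Phi(M)=\begin{cases}D(M)\exp\big(\beta Q(M)/\gamma\big),&\gamma>0,\\ Q(M),&\gamma=0.\end{cases}\tag{4}$$
Exponentiating removes the singularity of the logarithm. The function $\Phi$ is smooth everywhere and satisfies $\Phi(\Pi^TM\Pi)=\Phi(M)$. Section 4 uses nothing else about it.

## 4 Proposed Proof

**The model.** The pairs $(y_i,t_i)$ are i.i.d. The label $y_i$ takes each value in $[k]$ with positive probability. The degree parameter $t_i$ has mean $1$ and takes finitely many positive values. Given these pairs, the entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables with means $\rho_pt_it_jP_{y_iy_j}$, where $P$ is fixed and symmetric. We also allow the variant without loops, in which $A_{ii}=0$. Put
$$\lambda_p=p\rho_p,\qquad \tilde\pi_a=\mathbb E\big[t_i\mathbb 1\{y_i=a\}\big],\qquad W_{ab}=\tilde\pi_a\tilde\pi_bP_{ab}.$$
As usual, $P$ is scaled so that $\rho_p$ is the probability of an edge, which means that $W\in\mathcal M$. We assume throughout that $\lambda_p\to\infty$.

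**Definition 1** (Consistency). Let $|z-y|$ be the Hamming distance, and $\operatorname{err}(z)$ its minimum over all renamings of the clusters of $z$. The loss is *strongly consistent* if w.h.p. every minimizer $\hat y$ has $\operatorname{err}(\hat y)=0$. It is *weakly consistent* if, for each $\epsilon>0$, w.h.p. every minimizer has $\operatorname{err}(\hat y)<\epsilon p$.

**Definition 2** (Margin). The *population criterion* is $G(R)=\Phi(R^TWR)$. It has a *margin* if, for some $\kappa>0$,
$$G(I)-G(R)\ge\kappa\,\delta(R)\qquad\text{for all }R\in\mathcal R.\tag{5}$$

Condition (5) restates the two population assumptions in Lemma 1 of Bhatia et al., namely unique maximization and negative directional derivatives. Appendix A checks the equivalence, which is needed only for comparing the statements.

**The confusion matrix.** Let $T_a=\sum_{i:y_i=a}t_i$. By the law of large numbers, $T_a/p\to\tilde\pi_a>0$. Given $(y,t)$, the count $O_{ab}(y)$ has mean $\rho_pT_aT_bP_{ab}+\mathcal O(\lambda_p)$ and variance $\mathcal O(p\lambda_p)$. Chebyshev's inequality gives, in probability,
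$$\frac{2e}{p\lambda_p}\to1,\qquad \widehat W:=M(y)\to W.\tag{6}$$
The confusion matrix $R(z)\in\mathcal R$ of a labeling is defined by
$$R(z)_{aq}=\frac1{T_a}\sum_{i:\,y_i=a,\ z_i=q}t_i .$$
If $\Pi$ is the matrix of a permutation $\sigma$, then $\|R(z)-\Pi\|=\sum_{i:z_i\ne\sigma(y_i)}2t_i/T_{y_i}$. There is a constant $L$ such that w.h.p. all the weights $2t_i/T_{y_i}$ lie in $[1/(Lp),L/p]$. On this event, which depends only on $(y,t)$, every $z$ satisfies
$$\frac{\operatorname{err}(z)}{Lp}\le\delta(R(z))\le\frac{L\operatorname{err}(z)}p,\qquad \|R(z)-I\|\le\frac{L|z-y|}p.\tag{7}$$

**Concentration Analysis.** We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2). If independent centered variables are bounded by $b$ in absolute value and have total variance at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\big(-x^2/(2v+2bx/3)\big)$.

**Lemma 1.** *For every $\varepsilon>0$ there is $c>0$ such that w.h.p.*
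$$\big\|M(z)-R(z)^T\,\widehat W\,R(z)\big\|\le\varepsilon s/p$$
*for all integers $s$ with $p\exp(-c\lambda_p)\le s\le p$ and all $z$ with $|z-y|\le s$.*

*Proof.* Condition on a value of $(y,t)$ for which (7) holds, and fix $s$ and $z$. Let $C$ and $Y$ be the one-hot matrices of $z$ and $y$. Put $R=R(z)$, $\bar C=YR$ and
$$\Delta=O(z)-R^TO(y)R=C^TAC-\bar C^TA\bar C .$$
With $T=\operatorname{diag}(t_1,\dots,t_p)$, the definition of $R$ says that $Y^TTC=Y^TT\bar C$. When loops are allowed, $\mathbb EA=\rho_p\,TYPY^TT$, and therefore $\mathbb E\Delta=0$.

By (7), $\|C-\bar C\|\le\|C-Y\|+p\|I-R\|\le(2+L)s$. Each entry of $\Delta$ has the form $\Delta_{ql}=\sum_{ij}h_{ij}A_{ij}$, where $h_{ij}=C_{iq}C_{jl}-\bar C_{iq}\bar C_{jl}$. All four factors lie in $[0,1]$, so
$$|h_{ij}|\le1,\qquad |h_{ij}|\le|C_{iq}-\bar C_{iq}|+|C_{jl}-\bar C_{jl}|,\qquad \sum_{ij}|h_{ij}|\le2(2+L)ps .$$
After pairing $(i,j)$ with $(j,i)$, the variable $\Delta_{ql}-\mathbb E\Delta_{ql}$ is a sum of independent centered terms bounded by $2$. Its variance is $\mathcal O(\rho_p\,ps)=\mathcal O(\lambda_ps)$. Forbidding loops moves the mean by only $\mathcal O(\rho_p\sum_i|h_{ii}|)=\mathcal O(\lambda_ps/p)$. In either variant, Bernstein's inequality gives $c>0$, depending only on $\varepsilon$ and the model, such that for large $p$
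$$\Pr\Big[|\Delta_{ql}|>\frac{\varepsilon\lambda_ps}{2k^2}\Big]\le2\exp(-2c\lambda_ps).$$

For $s\ge p\exp(-c\lambda_p)$, the number of labelings with $|z-y|\le s$ is at most
$$\binom psk^s\le(3kp/s)^s\le(3k)^s\exp(c\lambda_ps).$$
Hence $\|\Delta\|\le\varepsilon\lambda_ps/2$ for all the pairs $(s,z)$ in the statement, except with probability at most
$$2k^2\sum_{s\ge1}\big(3k\exp(-c\lambda_p)\big)^s\to0 .$$
Finally divide by $2e$, which w.h.p. is at least $p\lambda_p/2$ by (6). $\square$

**Consistency Analysis.**

**Theorem 1.** *Suppose that $G$ has a margin. There is $c>0$ such that w.h.p. every labeling $z$ with $\Phi(M(z))\ge\Phi(M(y))$ satisfies*
$$\operatorname{err}(z)<p\exp(-c\lambda_p).$$
*In particular, $\mathcal L_{MAGC}$ is weakly consistent if $\lambda_p\to\infty$, and strongly consistent if $\lambda_p/\log p\to\infty$.*

*Proof.* The function $g(R,M)=\Phi(R^TMR)$ is smooth, and $\mathcal R\times\mathcal M$ is compact and convex. By the mean value theorem there is $K$ such that $\Phi$ is $K$-Lipschitz on $\mathcal M$ and, for each $M\in\mathcal M$, the map $R\mapsto g(R,M)-g(R,W)$ is $K\|M-W\|$-Lipschitz on $\mathcal R$.

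Choose $\varepsilon>0$ with $K(L+1)\varepsilon<\kappa/L$. W.h.p. we have (7), the bound $\|\widehat W-W\|\le\varepsilon$, and the conclusion of Lemma 1. Let $z$ be any labeling with $s=\operatorname{err}(z)\ge p\exp(-c\lambda_p)$. Rename its clusters so that $|z-y|=s$, which does not change $\Phi(M(z))$, and put $R=R(z)$. Then
$$\begin{aligned}
\Phi(M(z))-\Phi(M(y))&\le g(R,\widehat W)-g(I,\widehat W)+K\varepsilon s/p&&\text{by Lemma 1}\\
&\le G(R)-G(I)+K\varepsilon\|R-I\|+K\varepsilon s/p&&\text{by the choice of }K\\
&\le\big(-\kappa/L+KL\varepsilon+K\varepsilon\big)\,s/p\;<\;0&&\text{by (5) and (7).}
\end{aligned}$$
This proves the bound. It applies to every minimizer of (3), because $y$ is feasible. The error fraction is below $\exp(-c\lambda_p)\to0$, and the number of errors is below $1$ once $c\lambda_p\ge\log p$. $\square$

This completes the proof of consistency. The rest of the paper examines its hypothesis.

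**Proposition 1.** *Consider the featureless case. If $G$ is maximized only at permutation matrices, the loss is weakly consistent. If $G(I)<\max_{\mathcal R}G$, there is $c>0$ such that w.h.p. every minimizer has at least $cp$ errors.*

*Proof.* Lemma 1 with $s=p$, together with (6), gives
$$\max_z\big\|M(z)-R(z)^TWR(z)\big\|\to0\quad\text{in probability}.\tag{8}$$
Moreover, w.h.p. every $R\in\mathcal R$ is within $\mathcal O(1/p)$ of some $R(z)$. Indeed, each node carries a share $\mathcal O(1/p)$ of the weight of its class, so class $a$ can be cut into groups with shares $R_{aq}+\mathcal O(1/p)$.

It follows that $G(R(\hat y))\to\max G$ in probability, uniformly over minimizers $\hat y$. By compactness, $R(\hat y)$ approaches the set of maximizers of $G$. In the first case $\delta$ vanishes on this set. In the second case the set is compact and contains no permutation matrix, so $\delta$ is bounded away from zero on it. Both claims now follow from (7). $\square$

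## 5 Integrating the Log-Determinant with Modularity

Let $w=W\mathbf 1$. Call the model *assortative* if $W_{ab}<w_aw_b$ for all $a\ne b$. This is the condition under which Zhao et al. (2012) prove that modularity is consistent. Call the model *connected* if $D(W)>0$. Mixing the true classes by $R$ loses modularity $m(R)$ and gains log-determinant $\ell(R)$, where
$$m(R)=Q(W)-Q(R^TWR),\qquad \ell(R)=\log\frac{D(R^TWR)}{D(W)} .$$
Define
$$\theta^*=\inf\big\{m(R)/\ell(R):\ R\in\mathcal R,\ \ell(R)>0\big\}.$$

**Theorem 2.** *For a connected assortative model, $0<\theta^*<\infty$, and the following hold.*

1. *If $\gamma/\beta<\theta^*$, then $G$ has a margin, so all the conclusions of Theorem 1 hold. For $\gamma=0$ this does not require connectedness.*
2. *If $\gamma/\beta>\theta^*$, then in the featureless case the loss is not weakly consistent, however fast $\lambda_p$ grows.*

*Proof.* We first bound $m$ from below, then bound $\ell$ from above, and finally compare the two.

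The matrix $\mathcal E=W-ww^T$ has negative off-diagonal entries and zero row sums, so its diagonal is positive. The matrix $I-RR^T$ is nonpositive off the diagonal and nonnegative on it. Since $Q(R^TWR)=\operatorname{tr}(R^T\mathcal ER)$,
$$m(R)=\operatorname{tr}\big(\mathcal E(I-RR^T)\big)\ge\eta\,\|I-RR^T\|,\qquad \eta=\min_{a,b}|\mathcal E_{ab}|>0 .$$
Let $\sigma(a)$ be the position of a largest entry in row $a$ of $R$. If $\sigma$ is a permutation, then $(RR^T)_{aa}\le R_{a\sigma(a)}$ gives $\|I-RR^T\|\ge\sum_a(1-R_{a\sigma(a)})\ge\delta(R)/2$. Otherwise $\sigma(a)=\sigma(b)$ for some $a\neq b$, so $(RR^T)_{ab}\ge1/k^2$ and $\|I-RR^T\|\ge2/k^2\ge\delta(R)/k^3$. In both cases
$$m(R)\ge\eta\,\delta(R)/k^3.\tag{9}$$
This is the margin when $\gamma=0$.

The polynomial $R\mapsto D(R^TWR)/D(W)-1$ vanishes at every permutation matrix and is at least $\ell(R)$. Hence $\ell(R)\le K'\delta(R)$ for a constant $K'$, and (9) gives $\theta^*>0$.

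For $M\in\mathcal M$, the inequality of arithmetic and geometric means and the bound $\|M\mathbf 1\|_2^2\ge1/k$ give
$$D(M)\le\Big(\frac{1-\operatorname{tr}M}{k-1}\Big)^{k-1}\le\Big(\frac1k-\frac{Q(M)}{k-1}\Big)^{k-1}.\tag{10}$$
As $Q(W)=\operatorname{tr}\mathcal E>0$, we get $D(W)<k^{1-k}=D(J^TWJ)$. Thus $\ell(J)>0$ and $\theta^*<\infty$.

For $\gamma>0$ we have $G(I)>0$ and
$$G(R)=G(I)\exp\big(\ell(R)-\beta m(R)/\gamma\big).$$
The definition of $\theta^*$ gives $\ell\le m/\theta^*$ on $\mathcal R$. If $\gamma/\beta<\theta^*$, then by (9) the exponent is at most $-c'\delta(R)$ for some $c'>0$. Since $\delta$ is bounded, (5) follows. If $\gamma/\beta>\theta^*$, the exponent is positive for some $R$, and Proposition 1 applies. $\square$

## 6 Ablation Studies

**Weight of the log-determinant.** For balanced blocks the threshold has a closed form.

**Proposition 2.** *Suppose that $\tilde\pi_a=1/k$ for all $a$, and that $P$ has diagonal entries $P_{\rm in}$ and off-diagonal entries $P_{\rm out}$, with $P_{\rm in}>P_{\rm out}>0$. The model is connected and assortative, and*
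$$\theta^*=\frac{P_{\rm out}}{P_{\rm in}+(k-1)P_{\rm out}} .$$

The proof is in Appendix B. Consequently, for *every* $\beta,\gamma>0$, the loss is inconsistent once $P_{\rm in}/P_{\rm out}$ is large enough, although modularity alone is consistent for the same model. This refutes the unconditional statement.

One instance can be checked by hand. Take $k=2$, $P_{\rm in}=3P_{\rm out}$ and $\beta=\gamma=1$. In the limit, the true partition has $Q=\frac14$ and $D=\frac14$, while a random bisection has $Q=0$ and $D=\frac12$. The loss of the random bisection is smaller by $\log2-\frac14>0$.

**Removing the feature constraint.** In their proof, Bhatia et al. treat $X_C$ as a constant. One could take this to mean that (3) is minimized over all labelings with $X_C$ fixed and no constraint. If the rows of $X_C$ are equal, the smoothness term vanishes and we are in the featureless case. For connected models, every other choice fails.

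**Proposition 3.** *Let the model be connected, and fix $X_C$ with rows not all equal. For all $\beta>0$ and $\gamma\ge0$, the loss (3), minimized over all labelings without the constraint, is not weakly consistent.*

The proof is in Appendix C.

**Removing the assumptions on the model.** Consider the featureless case. If $P$ is constant and $t_i\equiv1$, the graph is independent of the labels, and no method is consistent. If the model is disconnected and $\gamma>0$, then $G(I)=0<G(J)$, and Proposition 1 gives inconsistency. If $t_i=0$ has positive probability, a positive fraction of the nodes is isolated, and the loss does not depend on their labels.

## 7 Discussion

**Scope.** Theorem 1 covers every parameter choice for which the population version of (3) meets the assumptions of the general theorem invoked by Bhatia et al. It also gives an exponential rate, and exact recovery as soon as $\lambda_p$ exceeds a constant multiple of $\log p$.

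**Efficiency.** The proof consists of the reduction (4), the elementary facts (6) and (7), Lemma 1 and one three-line comparison. Smoothness of $\Phi$ replaces the term-by-term regularity checks and the linear approximation of the log-determinant. Centering at $R^T\widehat WR$ replaces the separate global and local stages of the earlier proofs.

**Limitations.** We do not fully decide the boundary cases in which $I$ maximizes $G$ without a margin. For connected assortative models these can occur only at $\gamma/\beta=\theta^*$. The results concern hard labelings whose loss is at most that of the truth, and do not show that a particular algorithm finds one. We do not treat soft assignments, the penalized relaxation of $X=CX_C$ with informative features, or the separate convergence theorem of Bhatia et al. Theorem 4.1 of Zhao et al. also covers criteria that are less smooth or that depend on cluster sizes, a generality which (3) does not need.

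## References

- L. Arts. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793, 2026.
- S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Prałat, F. Skerman and Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911, 2026.
- S. Bhatia, Y. Makhija, M. Kumar and S. Kumar. Modularity aided consistent attributed graph clustering via coarsening. arXiv:2407.07128, 2024.
- P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *Proc. Natl. Acad. Sci. USA* 106:21068–21073, 2009.
- P. J. Bickel, A. Chen, Y. Zhao, E. Levina and J. Zhu. Correction to the proof of consistency of community detection. *Ann. Statist.* 43:462–466, 2015.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
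- Y. Chen, X. Li and J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. *Ann. Statist.* 46, 2018.
- C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.* 46, 2018.
- O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.
- M. Kumar, A. Sharma and S. Kumar. A unified framework for optimization-based graph coarsening. *J. Mach. Learn. Res.* 24, 2023.
- M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. *Phys. Rev. E* 69:026113, 2004.
- S. L. van der Pas and A. W. van der Vaart. Bayesian community detection. *Bayesian Anal.* 13, 2018.
- A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.
- Y. Zhao, E. Levina and J. Zhu. Consistency of community detection in networks under degree-corrected stochastic block models. *Ann. Statist.* 40:2266–2292, 2012.

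## Appendix

### A The margin and the earlier population assumptions

Zhao et al. and Bhatia et al. describe a population labeling by an array $S$. The entry $S_{qau}$ is the mass of nodes with assigned label $q$, true label $a$ and degree parameter $x_u$. Their population edge matrix $H(S)$ equals $R^TWR$ with $R_{aq}=\sum_ux_uS_{qau}/\tilde\pi_a$. Every $R\in\mathcal R$ arises in this way, and permutation matrices correspond exactly to the true partition. Passing from the negative loss to $\Phi$ changes neither the maximizers nor the signs of derivatives. Their two assumptions therefore read:

1. $G$ is maximized only at permutation matrices.
2. The derivative of $G$ at $I$ in the direction $R-I$ is negative for every $R\in\mathcal R\setminus\{I\}$.

Condition (5) implies both, since $\delta(R)=\|R-I\|$ near $I$.

Conversely, for $a\ne q$ let $U_{aq}$ have entry $1$ at $(a,q)$, entry $-1$ at $(a,a)$, and zeros elsewhere. Then $I+U_{aq}\in\mathcal R$, and
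$$R-I=\sum_{a\ne q}R_{aq}U_{aq},\qquad \sum_{a\ne q}R_{aq}=\tfrac12\|R-I\| .$$
By assumption 2 and linearity, the derivative in the direction $R-I$ is at most $-c\|R-I\|$ for some $c>0$. Taylor's theorem gives (5) near $I$, and invariance gives it near every permutation matrix. Outside these neighborhoods, $G(I)-G(R)$ has a positive minimum by assumption 1 and compactness. Since $\delta\le2k$, (5) holds everywhere after decreasing $\kappa$. $\square$

### B Proof of Proposition 2 (balanced blocks)

Put
$$M_u=\frac{J+u(I-J)}k,\qquad \tau=\frac{P_{\rm in}-P_{\rm out}}{P_{\rm in}+(k-1)P_{\rm out}}\in(0,1).$$
Then $W=M_\tau$. Its off-diagonal entries equal $(1-\tau)/k^2\in(0,1/k^2)$, so the model is connected and assortative. Direct computation gives $Q(M_u)=(k-1)u/k$ and $D(M_u)=((1-u)/k)^{k-1}$.

For $R\in\mathcal R$, define $u$ by $Q(R^TWR)=(k-1)u/k$. Then $u\le\tau$ by (9), and (10) gives
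$$\ell(R)\le(k-1)\log\Big(1+\frac{\tau-u}{1-\tau}\Big)\le(k-1)\frac{\tau-u}{1-\tau}=\frac{k}{1-\tau}\,m(R).$$
Hence $\theta^*\ge(1-\tau)/k$.

For $R=J+r(I-J)$ with $0\le r<1$, we have $R^TWR=M_{\tau r^2}$. The first inequality is then an equality, and the ratio of the two sides of the second tends to $1$ as $r\uparrow1$. Thus $\theta^*=(1-\tau)/k$, which is the stated value. $\square$

### C Proof of Proposition 3 (fixed coarsened features)

Let $\xi_1,\dots,\xi_k$ be the rows of $X_C$, and put
$$V(M)=\operatorname{tr}(X_C^T\Lambda(M)X_C)=\sum_{a<b}M_{ab}\|\xi_a-\xi_b\|_2^2 .$$
After subtracting a term that does not depend on $z$, the loss is
$$2e\,V(M(z))-\beta Q(M(z))-\gamma\log D(M(z)).$$
The graph $W$ is connected and the $\xi_a$ are not all equal. So there is $v>0$ with $V(\Pi^TW\Pi)\ge3v$ for every permutation matrix $\Pi$. By (7) and (8), there is $c>0$ such that w.h.p. every $z$ with $\operatorname{err}(z)\le cp$ has $V(M(z))\ge2v$. Since $Q\le1$ and $D\le1$, every such labeling has loss at least $4ev-\beta$.

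Let $R_0\in\mathcal R$ have all entries of its first column equal to $1$. For $0<r<1$, put $R_r=rI+(1-r)R_0$ and $H_r=R_r^TWR_r$. Entrywise $H_r\ge r^2W$, so $D(H_r)>0$. Also $V(H_r)\to0$ as $r\to0$, and we fix $r$ with $V(H_r)<v$.

As in the proof of Proposition 1, there are labelings $z$ with $M(z)\to H_r$ in probability. W.h.p. their loss is at most $2ev+\mathcal O(1)$. Since $e\to\infty$ in probability, w.h.p. no labeling with at most $cp$ errors is a minimizer. $\square$
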